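# Learning Exact Stackelberg Equilibria in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who knows a general-sum game only through noisy samples cannot tell exactly how the follower will respond. Bai, Jin, Wang and Xiong (2021) showed that this can cost the leader a constant *gap* at any sample size. They gave algorithms that are optimal up to this gap when the leader acts once, and asked which games have a small gap and what can be learned in general Markov games.

We answer both questions. We characterize the gap of every game within a factor of two, and deduce that a random perturbation of the follower's reward in a single direction makes it small. For Markov games with a far-sighted follower, smoothed at scale $\sigma$, we give a polynomial-time algorithm that comes within $\varepsilon$ of the exact Stackelberg value against every best response. For small $\varepsilon$ it uses $\widetilde O(H^5SAB/(\sigma^2\varepsilon^4))$ episodes, which we prove optimal in every parameter up to logarithms. If all of the follower's rewards are perturbed independently, the dependence on $\varepsilon$ improves to $\varepsilon^{-2}$. With two interacting followers, exponentially many episodes are necessary even after such a perturbation.

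## 1 Introduction

In policy design, a leader commits to a rule and a follower optimizes against it. Tax design in the AI Economist [17] is an example. The players have different objectives, both act over many steps, and the designer learns about the environment by simulation. The designer wants a commitment that performs well against the follower's actual best response, which is the Stackelberg objective.

Bai et al. [1] found an obstacle to learning this objective. An arbitrarily small change in the follower's reward can switch her response and change the leader's value by a constant. No finite sample therefore suffices for all games. Their guarantees lose an additional term $\mathsf{gap}_\varepsilon$, which can be of constant size. In matrix games, the loss can be removed when every follower action can be made a best response by a fixed margin [6]. In a Markov game the follower has exponentially many policies, and changing one incentive affects all earlier ones.

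We show that the obstacle disappears under slight smoothing in every tabular Markov game with one follower. Below, $H$ is the horizon, $S$ is the number of states, and $A,B$ are the numbers of actions. Our contributions are as follows.

- We determine $\mathsf{gap}_\varepsilon$ within a factor of two from one monotone function of one variable. Consequently, $\mathsf{gap}_\varepsilon=O(\sqrt\varepsilon)$ for almost every game, for any class of leader policies (Section 3).

- For every Markov game, we learn a commitment that is optimal up to $\mathsf{gap}_\varepsilon+\varepsilon$ in polynomial time, with the optimal leading term of $\widetilde O(H^3SAB/\varepsilon^2)$ episodes. The algorithm reduces the bilevel problem to zero-sum value iteration with one extra scalar state (Section 4).

- We remove the gap for $\sigma$-smooth distributions over games, where the minimax sample complexity is $\widetilde\Theta(H^5SAB/(\sigma^2\varepsilon^4))$ for small $\varepsilon$. Under independent perturbations we obtain the rate $\varepsilon^{-2}$ (Sections 5.1 and 5.2).

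- With two interacting followers, we prove a lower bound of $2^{\Omega(H)}$ episodes for three-state games under perturbations of constant size (Section 5.3).

Our efficient algorithms let the leader use the history and announce her current plan. For restricted classes, such as Markov policies without announcements, we obtain polynomial sample complexity but make no claim about running time.

### 1.1 Related work

**Learning Stackelberg equilibria in Markov games.** Existing guarantees cover leaders who act once [1], myopic followers [18], and followers with a quantal response [3, 16]. The closest model to ours is that of Gan et al. [7], with far-sighted players and communication. They compute a near-optimal, exactly incentive-compatible policy when the game is known, but their learned policies are only approximately incentive compatible. Zhang, Cheng and Conitzer [15] solve known turn-based games. To our knowledge, no earlier result gives a gap-free learning guarantee against an exactly optimizing, far-sighted follower in general Markov games.

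**Approximate responses and genericity.** Optimistic and pessimistic values agree in generic matrix games [14]. Gan et al. [6] and Lin and Chen [9] bound the loss from approximate responses in one-shot problems under an inducibility condition. Section 5.2 builds on their method of mixing in a strictly incentivizing strategy. Perturbing the follower's objective by a multiple of the leader's is Molodtsov's regularization [10], and a similar device gives square-root losses in contract design [5]. We combine it with smoothed analysis [13].

**Planning and exploration.** Carrying a multiplier as a state variable comes from recursive contracts [11]. Minimax punishments and directional searches of payoff frontiers appear in [15]. Our exploration rule is a variant of RF-Express [12], and the use of fresh data to save a factor of $S$ follows reward-agnostic exploration [8]. Our first lower bound embeds the hard MDPs of [4].

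## 2 Preliminaries

**Markov games.** A game has $H$ steps, $S$ states, a fixed initial state $s_1$, and action sets $\mathcal A,\mathcal B$ of sizes $A,B$. At step $h$ in state $s$, the leader may send a message. The players then choose $a$ and $b$ simultaneously. Writing $z=(h,s,a,b)$, they receive random rewards in $[0,1]$ with means $r_1(z)$ and $r_2(z)$, and the next state is drawn from $P(\cdot\mid z)$. Let $D=HSAB$ and $Pv(z)=\sum_{s'}P(s'\mid z)v(s')$.

Messages come from a finite alphabet of the leader's choice and affect neither rewards nor transitions. A policy is a randomized rule based on the public history of states, messages and past actions. The leader chooses from a class $\Pi$, which contains all policies unless stated otherwise. The bandit-RL games of [1] are the case in which the leader acts only at the first step.

**Best response, Stackelberg equilibrium.** Let $V_u(\pi,\nu)$ be the expected total of a reward $u$ under leader policy $\pi$ and follower policy $\nu$. Write $V_u^\star(\pi)=\max_\nu V_u(\pi,\nu)$ and $V_i=V_{r_i}$. Following [1, Section 4], define

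$$
\mathsf{BR}_\varepsilon(\pi)=\{\nu:V_2(\pi,\nu)\ge V_2^\star(\pi)-\varepsilon\},\qquad
\phi_\varepsilon(\pi)=\min_{\nu\in\mathsf{BR}_\varepsilon(\pi)}V_1(\pi,\nu),
$$

$$
\phi^\star=\sup_{\pi\in\Pi}\phi_0(\pi),\qquad
\mathsf{gap}_\varepsilon=\phi^\star-\sup_{\pi\in\Pi}\phi_\varepsilon(\pi).
$$

Thus $\phi^\star$ is the exact Stackelberg value with pessimistic tie-breaking. The *error* of a commitment $\pi$ is $\phi^\star-\phi_0(\pi)$.

**Learning with bandit feedback.** As in [1], the learner controls both players during training and observes states and reward samples. Every episode starts at $s_1$. The output is evaluated against a follower who optimizes in the true game. The notation $\widetilde O$ hides logarithmic factors.

## 3 Warm-up: which games have a small gap

Let $\Phi(t)$ be the value $\phi^\star$ after the follower's reward is replaced by $r_2+tr_1$. Positive $t$ makes the follower altruistic, and negative $t$ makes her spiteful.

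**Theorem 1 (Characterization of the gap).** *For every game and class $\Pi$, the function $\Phi:\mathbb R\to[0,H]$ is nondecreasing. For every $\varepsilon>0$,*

$$
\tfrac12\Gamma_\varepsilon\le\mathsf{gap}_\varepsilon\le\Gamma_\varepsilon,
\qquad\text{where}\quad
\Gamma_\varepsilon=\inf_{t>0}\Big\{\Phi(0)-\Phi(-t)+\frac\varepsilon t\Big\}.
$$

The gap is therefore large exactly when a little spite substantially lowers the leader's value. A bounded monotone function cannot be steep in many places. In particular, it is differentiable almost everywhere. By Fubini's theorem, for every $P,r_1$ and almost every $r_2$, we have $\mathsf{gap}_\varepsilon=O(\sqrt\varepsilon)$, with a constant depending on the game.

**Smooth distributions.** A distribution over games is *$\sigma$-smooth* if, for every $t>0$, the laws of $(P,r_1,r_2)$ and $(P,r_1,r_2-tr_1)$ have total variation distance at most $t/\sigma$. Two examples start from an arbitrary base game whose perturbed means stay in $[0,1]$.

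- *One random parameter.* Add $\alpha r_1$ to $r_2$, with $\alpha$ uniform on $[0,\sigma]$. This is $\sigma$-smooth.
- *Independent $\rho$-perturbation.* Add independent uniform noise on $[-\rho,\rho]$ to each $r_2(z)$. This is $(2\rho/D)$-smooth.

The perturbation is drawn once and is part of the unknown game.

**Corollary 2 (Smooth games have a small gap).** *For every class $\Pi$ and $\sigma$-smooth distribution, $\mathbb E[\mathsf{gap}_\varepsilon]\le2\sqrt{H\varepsilon/\sigma}$.*

Both results are proved in Appendix A.

## 4 Markov games

We next compete with $\sup_\pi\phi_\varepsilon(\pi)$ in an arbitrary game.

### 4.1 Algorithm description

For $\lambda\ge0$, define

$$
\Psi_\lambda(\pi)=\min_\nu\big\{V_1(\pi,\nu)+\lambda\big(V_2^\star(\pi)-V_2(\pi,\nu)\big)\big\}.
$$

Duality gives $\phi_\varepsilon(\pi)=\max_{\lambda\ge0}\{\Psi_\lambda(\pi)-\lambda\varepsilon\}$ (Lemma A.1). Introduce the $[0,1]$-valued rewards

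$$
f=\frac{\lambda r_2}{1+\lambda},\qquad g=\frac{\lambda r_2+1-r_1}{1+\lambda}.
\tag{1}
$$

Then

$$
\Psi_\lambda(\pi)=(1+\lambda)F_\lambda(\pi)+H,
\qquad F_\lambda(\pi)=V_f^\star(\pi)-V_g^\star(\pi).
\tag{2}
$$

The leader wants a policy that is valuable to the real follower and unattractive to a spiteful copy of her. Algorithm 1 maximizes this difference. Its extra state $\mu$ is the weight currently placed on the copy. All ties are broken by a fixed rule.

**Algorithm 1: $\mathtt{Plan}(P,f,g)$**

Set $J=\lceil32H^2/\varepsilon\rceil$ and $\mathcal J=\{0,1/J,\dots,1\}$. Initialize $X^k_{H+1}=Y^k_{H+1}=U_{H+1}=0$ for $k\in\mathcal J$. For $h=H,\dots,1$ and each $s$:

1. Set $U_h(s)=\min_x\max_b\mathbb E_{a\sim x}(g+PU_{h+1})(h,s,a,b)$, where $x$ ranges over distributions on $\mathcal A$.
2. For each $\mu\in\mathcal J$ and $b\in\mathcal B$, solve the zero-sum matrix game with rows $(a,k)\in\mathcal A\times\mathcal J$, columns $b'\in\mathcal B$, and row payoff $R(a,k)-\mu G(a,k,b')$, where
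$$
R(a,k)=(f+PX^k_{h+1})(h,s,a,b),\qquad
G(a,k,b')=\begin{cases}(g+PY^k_{h+1})(h,s,a,b)&b'=b,\\(g+PU_{h+1})(h,s,a,b')&b'\ne b.\end{cases}
$$
3. For each $\mu$, store the $b$ with the largest game value and its optimal row strategy $q$. Set $X_h^\mu(s)=\mathbb E_qR$ and $Y_h^\mu(s)=\max_{b'}\mathbb E_qG(\cdot,\cdot,b')$.
4. Round $X_h^\mu(s)$ down, and $Y_h^\mu(s)$ and $U_h(s)$ up, to multiples of $1/J$.

Return the number $X_1^1(s_1)-Y_1^1(s_1)$ and the following policy. Start with memory $\mu=1$. At each step, announce $\mu$, recommend the stored $b$, draw $(a,k)\sim q$, and play $a$. If the follower plays $b$, the next memory is $k$. Otherwise, use the minimizers from line 1 for the rest of the episode.

This is a policy in the sense of Section 2, because $k$ can be drawn at the next step from $q(\cdot\mid a)$. The planner uses only $O(J)$ continuation vectors per step, which is why the leading term of our sample bound is linear in $S$.

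**Algorithm 2: Learning Stackelberg in Markov games**

Set $L=C_1\log(2D/(\delta\varepsilon))$, $N_0=4HSL$, and $K=\lceil C_2L^2H^2D(\varepsilon^{-2}+S\varepsilon^{-1})\rceil$, for large absolute constants $C_1,C_2$.

1. *Explore.* Before episode $j\le K$, let $N^j$ and $\bar P^j$ be the visit counts and empirical transitions. Put $c^j=\min\{1,N_0/N^j\}$. At unvisited tuples, take $c^j=1$ and $\bar P^j$ uniform. Play the joint actions that are greedy for
$$
\bar W^j_h(s)=\max_{a,b}\min\big\{1,\big(2c^j+(1+\tfrac1H)\bar P^j\bar W^j_{h+1}\big)(h,s,a,b)\big\},\qquad \bar W^j_{H+1}=0.
$$
2. *Replay.* Let $N=N^{K+1}$. Run each of the $K$ policies eight more times. If $N(z)>N_0$, estimate $\widehat P,\widehat r_1,\widehat r_2$ at $z$ from its first $N(z)$ replay samples, and stop with an arbitrary output if there are too few. Elsewhere use uniform transitions and zero rewards.
3. *Plan.* For $\lambda\in\{0,\frac12,1,\dots,\lceil H/\varepsilon\rceil\}$, form $\widehat f,\widehat g$ by (1) and compute $(\widehat F_\lambda,\widehat\pi_\lambda)=\mathtt{Plan}(\widehat P,\widehat f,\widehat g)$.
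4. Output the $\widehat\pi_\lambda$ that maximizes $\mathrm{score}(\lambda)=(1+\lambda)(\widehat F_\lambda-\varepsilon/8)+H-\lambda\varepsilon/2$.

### 4.2 Main result

**Theorem 3 (Learning Stackelberg in Markov games).** *For every game and $\varepsilon,\delta\in(0,1)$, Algorithm 2 uses*

$$
\widetilde O\Big(\frac{H^3SAB}{\varepsilon^2}+\frac{H^3S^2AB}{\varepsilon}\Big)
$$

*episodes and $\mathrm{poly}(D,1/\varepsilon,\log(1/\delta))$ time. With probability at least $1-\delta$, its output satisfies*

$$
\phi_0(\widehat\pi)\ge\phi_{\varepsilon/2}(\widehat\pi)\ge\phi^\star-\mathsf{gap}_\varepsilon-\varepsilon.
$$

*For an arbitrary class $\Pi$, the same guarantee is achievable with $\widehat\pi\in\Pi$ and $\widetilde O(H^3S^2AB/\varepsilon^2)$ episodes, without the time bound.*

The proof is in Appendix B. The leading term is optimal, as explained after Theorem 5.

**Computation.** Optimizing against all *pure* $\varepsilon$-best responses is NP-hard even in matrix games [6]. Our response set contains randomized policies, as in the bandit-RL games of [1]. This can enlarge the gap, but it permits the duality above. The exact objective $\phi_0$ is the same under both conventions.

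## 5 Learning without the gap

Proofs for this section are in Appendix C.

### 5.1 Smooth games

**Theorem 4 (Learning the exact Stackelberg equilibrium).** *Let $\sigma,\varepsilon\in(0,1)$. Run Algorithm 2 with accuracy $\sigma\varepsilon^2/(16H)$ and failure probability $\varepsilon/(4H)$. For every $\sigma$-smooth distribution,*

$$
\mathbb E[\phi^\star-\phi_0(\widehat\pi)]\le\varepsilon.
$$

*The algorithm takes $\mathrm{poly}(D,1/\sigma,1/\varepsilon)$ time, and its number of episodes is*

$$
\widetilde O\Big(\frac{H^5SAB}{\sigma^2\varepsilon^4}+\frac{H^4S^2AB}{\sigma\varepsilon^2}\Big).
$$

*For an arbitrary class $\Pi$, $\widetilde O(H^5S^2AB/(\sigma^2\varepsilon^4))$ episodes suffice.*

The algorithm needs no information about the distribution beyond $\sigma$. There is no assumption on reachability or on which responses can be induced. The first term dominates when $\sigma\varepsilon^2\le H/S$, and it cannot be improved.

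**Theorem 5 (Lower bound for smooth games).** *There are absolute constants $c,C>0$ such that the following holds. Let $S\ge8$, $A\ge2$, $B\ge3$, $H\ge C\log S$, $0<\sigma\le1/2$ and $0<\varepsilon\le cH$. There is a $\sigma$-smooth distribution on which every algorithm using at most $cH^5SAB/(\sigma^2\varepsilon^4)$ episodes has error at least $\varepsilon$ with probability at least $1/4$.*

**Implications.** Theorem 5 also proves that the leading term in Theorem 3 is optimal. Suppose an algorithm has error at most $\mathsf{gap}_\gamma+\gamma$ with probability $9/10$ on every game. Take $\sigma=1/2$. By Corollary 2 and Markov's inequality, its error is below $30\sqrt{H\gamma}$ with probability at least $4/5$. For small $\gamma$, it must therefore use $\Omega(H^3SAB/\gamma^2)$ episodes.

### 5.2 Independent perturbations

More randomness gives a better dependence on $\varepsilon$. Assume $B\ge2$. Let $Q^+$ be the follower's optimal action-value function when both players maximize $r_2$. Let $Q^-$ be her action-value function in the zero-sum game in which the leader minimizes $r_2$. Define

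$$
\begin{aligned}
m_h(s,b)&=\max_x\min_{b'\ne b}\mathbb E_{a\sim x}\big[Q_h^+(s,a,b)-Q_h^-(s,a,b')\big],\\
m_h^+(s,b)&=\max_aQ_h^+(s,a,b)-\max_{a,\,b'\ne b}Q_h^+(s,a,b').
\end{aligned}
$$

A game is *$\Delta$-regular* if all these numbers have absolute value at least $\Delta$. They may be negative, so actions that can never be induced are allowed.

**Theorem 6 (The parametric rate).** *An independent $\rho$-perturbation of any game is $\Delta$-regular with probability at least $1-2D\Delta/\rho$. Given $\Delta,\varepsilon,\delta\in(0,1)$, there is an algorithm that has error at most $\varepsilon$ with probability at least $1-\delta$ on every $\Delta$-regular game. It uses $\widetilde O(H^9S^2AB/(\Delta^4\varepsilon^2))$ episodes and time polynomial in this number.*

Hence $\mathrm{poly}(D,1/\rho,1/\delta)\cdot\widetilde O(\varepsilon^{-2})$ episodes suffice under independent perturbations. The exponent of $\varepsilon$ is already necessary for a leader facing a two-armed bandit. We have not optimized the other factors.

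### 5.3 Hardness with two followers

Suppose now that two followers play a subgame-perfect equilibrium after the leader commits. Let $\phi_0$ be the leader's value in the worst such equilibrium, and allow action sets to depend on the step and state.

**Theorem 7 (Exponential lower bound).** *There is an absolute constant $\rho_0>0$ such that the following holds. Let $0<\rho\le\rho_0$ and let $H\ge5$ be odd. For every algorithm using at most $1.4^{H-3}$ episodes, there is a base game with three states and at most two actions per player for which, after independent $\rho$-perturbation of both followers' rewards:*

1. *the followers' equilibrium is almost surely unique;*
2. *the algorithm's expected error is at least $\rho/16$.*

In the construction, backward induction iterates an expanding tent map. The followers' first decision then depends on exponentially fine details of the last reward. Generic uniqueness alone is therefore not enough for efficient learning.

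## 6 Conclusion

With one follower, the gap in learning Stackelberg equilibria is controlled by a bounded monotone function. Slight smoothing then makes the exact equilibrium efficiently learnable in general Markov games, and we have identified the minimax rate. With two interacting followers, smoothing does not suffice. Open questions include removing the lower-order term in Theorem 3, finding the optimal factors in Theorem 6, and identifying interactions among followers that preserve learnability.

## A Proofs for Section 3

### A.1 A duality lemma

**Lemma A.1.** *The quantity $\Psi_\lambda(\pi)$ lies in $[0,H]$ and is nondecreasing in $\lambda$. For $\varepsilon>0$, we have $\phi_\varepsilon(\pi)=\max_{\lambda\ge0}\{\Psi_\lambda(\pi)-\lambda\varepsilon\}$, with a maximizer in $[0,H/\varepsilon]$.*

*Proof.* The penalty in $\Psi_\lambda$ is nonnegative and vanishes at a best response. This proves the first statement.

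For fixed $\pi$, the achievable pairs $(V_1,V_2)$ form the convex hull of the pairs given by the follower's finitely many pure policies. The formula is thus linear programming duality. The objective is nonnegative at $\lambda=0$ and negative for $\lambda>H/\varepsilon$. ∎

### A.2 Proof of Theorem 1

Write $\phi_0(\pi;t)$ for $\phi_0(\pi)$ under follower reward $r_2+tr_1$. Fix $\pi$ and omit it from $V_i$.

**Monotonicity.** Let $\nu,\nu'$ be best responses at $t<t'$. Adding their optimality inequalities gives $(t'-t)(V_1(\nu')-V_1(\nu))\ge0$. Hence $\phi_0(\pi;\cdot)$ and $\Phi$ are nondecreasing.

**Upper bound.** Let $\nu\in\mathsf{BR}_\varepsilon(\pi)$, and let $\nu'$ be a best response at $-t$. Then

$$
V_2(\nu')-tV_1(\nu')\ge V_2(\nu)-tV_1(\nu)\ge V_2(\nu')-\varepsilon-tV_1(\nu).
$$

Thus $\phi_\varepsilon(\pi)\ge\phi_0(\pi;-t)-\varepsilon/t$. Taking suprema over $\pi$ and $t$ gives $\mathsf{gap}_\varepsilon\le\Gamma_\varepsilon$.

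**Lower bound.** The function $w(t)=\max_\nu\{V_2(\nu)-tV_1(\nu)\}$ is piecewise linear. Its derivative is $-\phi_0(\pi;-t)$ except at finitely many points. For $\lambda>0$, splitting the following integral at its midpoint gives

$$
\Psi_\lambda(\pi)=\lambda\big(w(0)-w(1/\lambda)\big)
=\lambda\int_0^{1/\lambda}\phi_0(\pi;-t)\,dt
\le\tfrac12\Phi(0)+\tfrac12\Phi\big(-\tfrac1{2\lambda}\big).
$$

Taking $t=1/(2\lambda)$ in the definition of $\Gamma_\varepsilon$, we obtain $\Phi(0)-\Psi_\lambda(\pi)+\lambda\varepsilon\ge\Gamma_\varepsilon/2$. This extends to $\lambda=0$ by continuity. Lemma A.1 finishes the proof. ∎

### A.3 Proof of Corollary 2

The values $\Phi(0)$ and $\Phi(-t)$ are the same $[0,H]$-valued function of two games whose laws are within $t/\sigma$ in total variation. Theorem 1 gives $\mathbb E[\mathsf{gap}_\varepsilon]\le Ht/\sigma+\varepsilon/t$. Take $t=\sqrt{\sigma\varepsilon/H}$. ∎

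## B Proofs for Section 4

### B.1 Optimality of the planner

**Lemma B.1.** *For every leader policy $\pi$,*

$$
V_f^\star(\pi)-V_g^\star(\pi)\le X_1^1(s_1)-Y_1^1(s_1)+\varepsilon/8.
$$

*Proof.* Backward induction shows that every policy started at $(h,s)$ has $V_g^\star\ge U_h(s)-H/J$, where $H/J$ accounts for rounding. Put $\omega_h=4H(H-h+1)/J$, so that $\omega_1\le\varepsilon/8$. We prove by backward induction that every policy started at $(h,s)$ satisfies

$$
V_f^\star-\mu V_g^\star\le X_h^\mu(s)-\mu Y_h^\mu(s)+\omega_h\qquad\text{for all }\mu\in\mathcal J.
$$

Both best-response values are averages over the first message, so we may fix that message. Let $x$ be the leader's action distribution, and let $b$ be the first action of an $f$-optimal response. Let $y$ be an optimal column strategy in the matrix game for $(h,s,\mu,b)$. Let $k$ be the smallest point of $\mathcal J$ with $k\ge\mu y_b$.

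After $(a,b,s')$, the continuation policy satisfies

$$
V_f^\star-\mu y_bV_g^\star
\le V_f^\star-kV_g^\star+\frac HJ
\le X_{h+1}^k(s')-\mu y_bY_{h+1}^k(s')+\omega_{h+1}+\frac HJ.
$$

After $(a,b',s')$ with $b'\ne b$, it satisfies $V_g^\star\ge U_{h+1}(s')-H/J$.

At $(h,s)$, the value $V_g^\star$ is at least that of drawing $b'\sim y$ and then responding optimally. Therefore

$$
V_f^\star-\mu V_g^\star
\le\mathbb E_{a\sim x,\,b'\sim y}\big[R(a,k)-\mu G(a,k,b')\big]+\omega_{h+1}+\frac{2H}J.
$$

By optimality of $y$, the expectation is at most the value of this matrix game. Lines 3 and 4 of Algorithm 1 bound that value by $X_h^\mu(s)-\mu Y_h^\mu(s)+2/J$. This completes the induction. ∎

### B.2 Transferring values between models

A *value recursion* has the form

$$
Y_h^\kappa(s)=\mathcal T_{h,\kappa,s}\big[(u+PY_{h+1}^{\kappa'})(h,s,a,b)\big],\qquad Y_{H+1}^\kappa=0.
\tag{3}
$$

Here $\kappa$ is a memory state, and $\mathcal T$ is a fixed composition of averages and maxima over $(a,b,\kappa')$. Policy values and best-response values have this form, with the public history as memory. This remains true when the first actions are prescribed. A *supersolution* satisfies (3) with $\ge$ in place of equality and takes values in $[0,H-h+1]$.

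For a function $c(z)\in[0,1]$, define

$$
W_h^P(s)=\max_{a,b}\min\{1,(c+PW_{h+1}^P)(h,s,a,b)\},\qquad W^P_{H+1}=0.
$$

**Lemma B.2.** *Let $u,u'$ take values in $[0,1]$. Let $Y$ be a supersolution for $(P,u)$, and let $Y'$ solve the same recursion for $(P',u')$. Let $0<\eta\le1/(4H)$ and $\beta\ge H$. Suppose that, for every $z$ at step $h$ and every $v=Y_{h+1}^\kappa$,*

$$
|u-u'|(z)+|(P-P')v(z)|\le\eta\big(1+\mathrm{Var}_{P'(\cdot\mid z)}v\big)+\beta c(z).
\tag{4}
$$

*Then $Y_h'^{\,\kappa}(s)\le Y_h^\kappa(s)+4\eta H^2+2\beta W_h^{P'}(s)$.*

*Proof.* Let $\psi(y)=y+2\eta y(2H-y)$. On $[0,H]$, this function is concave, has derivative in $[1,2]$, and satisfies $0\le\psi(y)\le y+2\eta H^2$. Since $P'\psi(v)=\psi(P'v)-2\eta\mathrm{Var}_{P'}v$, condition (4) gives

$$
\begin{aligned}
u'+P'\psi(v)&\le u+\psi(Pv)+2\big(|u-u'|+|(P-P')v|\big)-2\eta\mathrm{Var}_{P'}v\\
&\le\psi(u+Pv)+2\eta+2\beta c.
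\end{aligned}
$$

We claim that

$$
Y_h'^{\,\kappa}(s)\le\psi(Y_h^\kappa(s))+2\eta(H-h+1)+2\beta W_h^{P'}(s).
$$

If $W_h^{P'}(s)=1$, this follows from $\beta\ge H$. Otherwise $c+P'W_{h+1}^{P'}\le W_h^{P'}(s)$ for every action pair. The induction hypothesis and the preceding inequality then give

$$
u'+P'Y_{h+1}'^{\,\kappa'}\le\psi(u+PY_{h+1}^{\kappa'})+2\eta(H-h+1)+2\beta W_h^{P'}(s).
$$

Apply $\mathcal T$. Concavity and monotonicity imply $\mathcal T[\psi(\cdot)]\le\psi(\mathcal T[\cdot])$, which proves the claim and the lemma. ∎

### B.3 Properties of the exploration

From now on, $c=c^{K+1}$. Attach two independent i.i.d. sequences of observations to each $z$, one for exploration and one for replay. Each visit reads the next entry. In the analysis, define the estimates from the first $N(z)$ replay entries whether or not they are all read. Conditional on exploration, the estimates at different tuples are then independent.

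We use Bernstein's inequality together with its empirical version [2, Theorem 1]. For $n$ i.i.d. variables in $[0,R]$, with probability at least $1-5e^{-L}$, the sample mean has error at most

$$
\sqrt{2L\mathsf V/n}+3RL/n,
\tag{5}
$$

where $\mathsf V$ is the smaller of the true and empirical variances. The constant $C_1$ is chosen to cover the polynomial-size union bounds below and to ensure $L\ge\max\{1,\log(1+K)\}$.

Apply (5) to every next-state indicator, tuple and $n\le K$, in both sequences. Let $P_n$ be any resulting empirical distribution. For $v\in[0,R]^S$, center $v$ at its $P$-mean or its $P_n$-mean and apply Cauchy–Schwarz. This gives, simultaneously for all $v$,

$$
|(P_n-P)v|\le\sqrt{\frac{2SL\min\{\mathrm{Var}_Pv,\mathrm{Var}_{P_n}v\}}n}+\frac{3RSL}n.
\tag{6}
$$

When $R=1$, each variance is at most the corresponding mean. Hence

$$
|(P_n-P)v|\le\frac{\min\{Pv,P_nv\}}H+\min\{1,N_0/n\}.
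\tag{7}
$$

For $n\le N_0$, inequality (7) holds for any estimate, including the default one.

**Lemma B.3.** *With probability at least $1-\delta/2$, inequalities (6) and (7) hold, the replay collects enough samples, and*

$$
W_1^P(s_1)\le\frac{120N_0DL}K,\qquad W^P\le6W^{\widehat P},\qquad W^{\widehat P}\le6W^P.
$$

*Proof.* Let $d^j(z)$ be the probability that the $j$th policy visits $z$, and put $\Lambda^j=\sum_{i<j}d^i$. The processes $\exp(N^j-2\Lambda^j)$ and $\exp(\Lambda^j/2-N^j)$ are supermartingales. By Ville's inequality, outside an event of probability $2De^{-L}$,

$$
\Lambda^j/2-L\le N^j\le2\Lambda^j+L\qquad\text{for all }j,z.
$$

Since $c\le c^j$, inequality (7) and backward induction give $W^P\le\bar W^j$. At the greedy action, (7) also gives

$$
\bar W_h^j\le4c^j+(1+1/H)^2P\bar W_{h+1}^j.
$$

Unrolling yields $W_1^P(s_1)\le30\sum_zd^j(z)c^j(z)$. Moreover,

$$
c^j\le\frac{2N_0}{N^j+N_0}\le\frac{4N_0}{1+\Lambda^{j+1}},\qquad
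\sum_{j\le K}\frac{d^j}{1+\Lambda^{j+1}}\le\log(1+K).
$$

Averaging over $j$ proves the bound on $W_1^P(s_1)$.

If $N(z)>N_0$, then $\Lambda^{K+1}(z)\ge3N(z)/8$. The replay count is a sum of conditionally independent indicators with mean at least $3N(z)$. By Chernoff's bound, it is below $N(z)$ with probability at most $e^{-L}$.

Finally, (7) gives $c+\widehat PW_{h+1}^{\widehat P}\le2c+(1+1/H)PW_{h+1}^{\widehat P}$. Induction yields $W_h^{\widehat P}\le2(1+1/H)^{H-h}W_h^P$; states with $W_h^P(s)=1$ are immediate. The reverse comparison is symmetric. ∎

By Hoeffding's inequality, outside a further event of probability $\delta/4$,

$$
|\widehat r_i-r_i|(z)\le\sqrt{L/(2N(z))}\qquad\text{whenever }N(z)>N_0.
\tag{8}
$$

**Lemma B.4 (Uniform estimation).** *Let $\gamma\in(0,1)$. Run lines 1 and 2 of Algorithm 2 with accuracy $\gamma$ and $K=\lceil C_2L^2H^2SD/\gamma^2\rceil$. One can compute numbers $\zeta_h(s)\ge\gamma/32$ such that, with probability at least $1-\delta$:*

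1. *For each reward $r_1$, $r_2$, $f$ or $g$, the true and empirical solutions of every value recursion differ at $(h,s)$ by at most $\zeta_h(s)$.*
2. *Under any policies in either model, $\mathbb E[\zeta_h(s_h)]\le\gamma/16$ for every $h$.*

*Proof.* Set

$$
\eta=\frac\gamma{128H^2},\qquad\beta=H+\frac{2SL}{\eta N_0},\qquad
\zeta_h(s)=\frac\gamma{32}+12\beta W_h^{\widehat P}(s).
$$

If $N(z)>N_0$, then (6), (8) and the AM–GM inequality bound the left side of (4) by $\eta(1+\mathrm{Var}\,v)+2SL/(\eta N(z))$, with the variance taken in either model. Otherwise that side is at most $H$, and $c(z)=1$. Thus (4) holds in both directions, and Lemmas B.2 and B.3 prove part 1.

For either kernel $P'$, we have $P'W_{h+1}^{P'}\le W_h^{P'}$ at every action pair. Hence $W_h^{P'}(s_h)$ is a supermartingale in that model. In either model, Lemma B.3 now gives

$$
\mathbb E[\zeta_h(s_h)]\le\gamma/32+72\beta W_1^P(s_1)\le\gamma/16.\qquad∎
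$$

### B.4 Proof of Theorem 3

**Concentration.** For the analysis, also run $\mathtt{Plan}$ in the true model for each $\lambda$ in the grid. In both runs, the vectors $X^k_{h+1},Y^k_{h+1},U_{h+1}$ are independent of the replay entries at step $h$, conditional on exploration. There are polynomially many such vectors. Outside an event of probability $\delta/4$, bound (5) holds for all of them at every $z$ with $N(z)>N_0$.

The calculation in Lemma B.4 now proves (4) for these vectors, in both directions, with

$$
\eta=\frac\varepsilon{128H^2},\qquad\beta=H+\frac{2L}{\eta N_0}.
$$

By Lemma B.3, the error in Lemma B.2 at the initial state is at most

$$
\frac\varepsilon{32}+\frac{1440(HN_0+2L/\eta)DL}K\le\frac\varepsilon{16}.
$$

**Evaluating the planned policies.** Fix a policy returned by $\mathtt{Plan}$. The functions $Y^k$, together with $U$ for the punishment mode, form a supersolution of its best-response recursion for $g$. The functions $H-h+1-X_h^k$ form a supersolution for reward $1-f$ when the follower obeys. Apply Lemma B.2 to both. A policy planned in either model has $V_f^\star-V_g^\star$ in the other model at least its returned number minus $\varepsilon/8$.

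For the empirical plan, this is the first inequality below. For the true plan, combining it with Lemma B.1 in both models gives the second:

$$
F_\lambda(\widehat\pi_\lambda)\ge\widehat F_\lambda-\varepsilon/8,\qquad
\widehat F_\lambda\ge\sup_\pi F_\lambda(\pi)-3\varepsilon/8.
\tag{9}
$$

**Choosing the multiplier.** By (2), (9) and Lemma A.1, for every $\pi$ and every $\lambda$ in the grid,

$$
\phi_{\varepsilon/2}(\widehat\pi)\ge\max_{\lambda'}\mathrm{score}(\lambda')\ge\Psi_\lambda(\pi)-\lambda\varepsilon-\varepsilon/2.
$$

Round the maximizer in Lemma A.1 up to the grid. Since $\Psi_\lambda$ is nondecreasing, this costs at most $\varepsilon/2$. Thus $\phi_{\varepsilon/2}(\widehat\pi)\ge\phi_\varepsilon(\pi)-\varepsilon$ for every $\pi$.

The algorithm uses $9K$ episodes and solves polynomially many linear programs. Rounding keeps their bit lengths polynomial in the parameters and the precision of the observations.

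**Arbitrary classes.** Apply Lemma B.4 with $\gamma=\varepsilon$. Let $\widehat\pi_\lambda$ maximize the empirical version of $F_\lambda$ over $\Pi$ to within $\varepsilon/8$, and let $\widehat F_\lambda$ be its empirical value. Then (9) holds with the supremum over $\Pi$, and the rest of the proof is unchanged. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 4

Put $\gamma=\sigma\varepsilon^2/(16H)$. By Theorem 3 and Corollary 2, the expected error is at most

$$
2\sqrt{H\gamma/\sigma}+\gamma+H\cdot\frac\varepsilon{4H}\le\varepsilon.
$$

Substituting $\gamma$ into Theorem 3 gives the stated bounds. ∎

### C.2 Proof of Theorem 5

**Construction of the hard instance.** Let $T=\lfloor(H-1)/4\rfloor$, $\theta=64\varepsilon/T\le1/4$, and $p=\frac{31}{16}\theta^2\sigma$. Draw $\alpha$ uniformly from $[0,\sigma]$, and define

$$
\ell(x)=(1+x)/4,\qquad u(x)=\alpha\ell(x)-\sigma x/2.
$$

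At step 1, the leader chooses $a\in\{0,1\}$ and the follower chooses *quit*, *stay* or *enter*. Surplus actions duplicate existing ones. For the next $T$ steps, the state records these choices and pays the following deterministic rewards.

| Choice | Leader | Follower |
|---|---|---|
| quit | $0$ | $1/2$ |
| stay | $\ell(a)$ | $1/2+u(a)$ |
| enter | $(1+\theta)\ell(a)$ | $1/2+(1+\theta)u(a)-2\theta^2\sigma$ |

After *quit* or *stay*, the game moves to an absorbing good or bad state with equal probability. After *enter*, the follower waits between $0$ and $T-1$ steps and then descends a binary tree with $S'$ leaves. Here $S'\in[S/8,S/4]$ is a power of two with $1\le\log_2S'\le T$. Each joint action at a leaf leads to the good or bad state.

The good state pays the follower $1$ in each of the last $T$ steps. All other rewards are zero. The construction fits within $S$ states and $H$ steps, and its rewards lie in $[0,1]$.

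There are $Z=TS'AB$ leaf tuples, and an episode visits at most one. In the null game $M_0$, each leads to the good state with probability $1/2$. In $M_z$, the probability at tuple $z$ is $1/2+p$. Choose $M_0$ with probability $1/2$, and otherwise choose a uniform $M_z$. In every case $r_2$ equals $\alpha r_1$ plus a term independent of $\alpha$. The distribution is therefore $\sigma$-smooth.

**Best responses.** Fix $\alpha>\sigma\theta/2$, an event of probability at least $7/8$. Put

$$
x^\star=\frac\alpha{2\sigma-\alpha}\in(\theta/4,1],\qquad
w=\frac{2\sigma-\alpha}4\in[\sigma/4,\sigma/2],\qquad
\ell^\star=\ell(x^\star)\in[1/4,1/2].
$$

Condition on the leader's first message. Let $x$ be the probability that $a=1$, and put $y=x^\star-x$, so that $u(x)=wy$. Measure values in units of $T$. Up to a common constant, the follower's three choices are worth

$$
0,\qquad wy,\qquad(1+\theta)wy-2\theta^2\sigma+\chi.
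$$

Here $\chi=0$ in $M_0$. In $M_z$ we have $\chi\in[0,p]$, and the leader can attain $\chi=p$ by playing her part of $z$. Consequently:

- If $y<0$, the follower quits.
- In $M_0$, entering is optimal only if $y\ge4\theta$.
- In $M_z$, entering is optimal only if $y\ge\theta/8$. It is uniquely optimal if $y>\theta/4$ and $\chi=p$.

Staying gives the leader $\ell^\star-y/4$, and entering gives her $(1+\theta)(\ell^\star-y/4)$. Letting $y\downarrow0$ shows that her optimal value in $M_0$ is at least $\ell^\star$. Letting $y\downarrow\theta/4$ shows that it is at least $\ell^\star+\theta/8$ in $M_z$.

If $y<\theta/8$, she receives at most $\ell^\star$ in $M_z$. If $y\ge\theta/8$, she receives at most $\ell^\star-\theta/32$ in $M_0$. Both conditional errors are nonnegative, so their sum is at least $\theta/32$. Average over the first message and restore the factor $T$. For every policy and every $z$, the errors in $M_0$ and $M_z$ sum to at least $T\theta/32=2\varepsilon$.

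**Testing.** We have $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+p))\le4p^2$. Let $\mathbb P_0,\mathbb P_z$ be the laws of an $n$-episode run. The chain rule, Pinsker's inequality and Jensen's inequality give

$$
\frac1Z\sum_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\sqrt{2p^2n/Z}.
$$

This is at most $1/4$ when $n\le Z/(32p^2)$, and $Z/(32p^2)=\Omega(H^5SAB/(\sigma^2\varepsilon^4))$.

Let $E$ be the event that the output has error below $\varepsilon$ in $M_0$. On $E$, its error exceeds $\varepsilon$ in every $M_z$. Given $\alpha$, the probability of error at least $\varepsilon$ is therefore at least

$$
\tfrac12(1-\mathbb P_0(E))+\tfrac12(\mathbb P_0(E)-\tfrac14)=\tfrac38.
$$

Since $\frac78\cdot\frac38>\frac14$, the theorem follows. ∎

### C.3 Proof of Theorem 6

**Regularity.** Let $m$ denote either $m_h(s,b)$ or $m_h^+(s,b)$. Adding $2\Delta$ to $r_2(h,s,a,b)$ for all $a$ adds exactly $2\Delta$ to $m$. It changes the law of the rewards by at most $A\Delta/\rho$ in total variation. Hence

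$$
\Pr(|m|<\Delta)\le\Pr(m<\Delta)-\Pr(m+2\Delta<\Delta)\le A\Delta/\rho.
$$

A union bound over the $2HSB$ quantities proves the first statement.

For the second, assume that the true game is $\Delta$-regular. Put $\gamma=\varepsilon\Delta^2/(131H^3)$ and work on the event of Lemma B.4.

**Lemma C.1 (Making incentives strict).** *Let $M$ be the true or empirical game, and let $M'$ be the other. Every leader policy $\pi$ can be modified into a policy $\pi'$ with*

$$
\phi_{\gamma^2}^{M'}(\pi')\ge\phi_0^M(\pi)-65H^3\gamma/\Delta^2.
$$

*The modification uses only $M$, $\Delta$ and $\zeta$. It takes polynomial time when $M$ is empirical and $\pi$ is returned by $\mathtt{Plan}$.*

*Proof.* A *node* consists of a step, memory, state and message. Fix a pure follower policy $\nu$ that is optimal against $\pi$ at every node of $M$. The leader recommends its actions and answers any disobedience with the minimax policy of $M$ for $r_2$.

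Consider a node with recommendation $b$ and leader action distribution $x$. Let $v$ be the follower's value from obeying. The node's *margin* is

$$
v-\max_{b'\ne b}\mathbb E_{a\sim x}Q_h^-(s,a,b').
$$

It is nonnegative, since minimax punishment can only lower the value of a deviation.

To *concede* means to announce and follow, for the rest of the episode, the leader's part of a joint policy that maximizes $r_2$ in $M$. This gives the follower $V_h^+(s)=\max_{a,b}Q_h^+(s,a,b)\ge v$.

**The modification.** We process nodes backward, without ever decreasing the follower's value at a node. Changes at later nodes can then only increase earlier values and margins. At the current node, let $v$ be its original value and put

$$
\zeta=\zeta_h(s),\qquad p=8\zeta/\Delta,\qquad p'=16H\zeta/\Delta^2.
$$

If $p'\ge1/2$, concede. Otherwise $\zeta<\Delta/32$. By Lemma B.4, the quantities $Q_h^\pm(s,\cdot,\cdot)$ differ between the two games by at most $\zeta$. For $Q^-$, this follows by taking the infimum over leader policies. Thus $m$ and $m^+$ differ by at most $2\zeta$.

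The nonnegative margin implies $m_h(s,b)\ge0$ in $M$. Regularity then forces $m_h(s,b)\ge\Delta-2\zeta>\Delta/2$ in $M$. Choose a distribution $x'$ as follows.

- If $v\le V_h^+(s)-\Delta/2$, let $x'$ attain $m_h(s,b)$.
- Otherwise $m_h^+(s,b)>-\Delta/2$ in $M$, so regularity forces $m_h^+(s,b)>\Delta/2$. Let $x'$ be the point mass on a maximizer of $Q_h^+(s,\cdot,b)$. That maximum equals $V_h^+(s)$.

In both cases, playing $x'$ and conceding after obedience has margin at least $\Delta/2$. In the second case this uses $Q^-\le Q^+$.

With probability $p'$, the modified leader concedes immediately. Otherwise she recommends $b$ and privately tosses another coin. With probability $p$, she plays $x'$ and concedes after obedience. With probability $1-p$, she proceeds as before.

Conditional on the recommendation, the margin is at least $p\Delta/2=4\zeta$. In the first case above, the follower's value is at least $v+p'\Delta/2-pH=v$. In the second, both new branches give $V_h^+(s)\ge v$. This verifies the backward induction. At every node, the probability of deciding to concede is at most $32H\zeta/\Delta^2$.

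**Evaluation in $M'$.** Consider a recommendation made before any concession or disobedience. By Lemma B.4, the follower's optimal action value for obeying exceeds each alternative by at least $2\zeta_h(s)$ in $M'$. We use only the weaker bound $\zeta_h(s)\ge\gamma/32$.

A policy's regret is the expected sum of its losses in optimal action value. A $\gamma^2$-best response therefore disobeys before concession with probability at most $32\gamma$.

Couple this play with $(\pi,\nu)$ in $M'$ until the first disobedience or decision to concede. By part 2 of Lemma B.4, a concession ends the coupling with probability at most $32H^2\gamma/\Delta^2$. Also, $V_1^{M'}(\pi,\nu)\ge\phi_0^M(\pi)-\gamma$. The total loss is at most

$$
\gamma+32H\gamma+32H^3\gamma/\Delta^2\le65H^3\gamma/\Delta^2.
$$

A planned policy has polynomially many nodes, and the construction uses dynamic programming and linear programs. The slack above allows $Q^-$ and the minimax policy to be computed to accuracy $\gamma/100$, by rounding as in Algorithm 1. This proves the time bound. ∎

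**Completing the proof.** Apply Lemma C.1 from the true game to the empirical game $\widehat M$. This gives

$$
\sup_\pi\phi_{\gamma^2}^{\widehat M}(\pi)\ge\phi^\star-65H^3\gamma/\Delta^2.
$$

Run lines 3 and 4 of Algorithm 2 on the known game $\widehat M$ with accuracy $\gamma^2$. The proof of Theorem 3, now without estimation error, shows that the output has $\phi_0^{\widehat M}$ at least this supremum minus $\gamma^2$.

Apply Lemma C.1 to that policy in the other direction, and return the result. Its error in the true game is at most $130H^3\gamma/\Delta^2+\gamma^2\le\varepsilon$. The number of episodes is $\widetilde O(H^3S^2AB/\gamma^2)$, as claimed. ∎

### C.4 Proof of Theorem 7

**Construction of the hard instance.** Write $H=2m+3$, and call the followers Row and Column. Their rewards are Bernoulli, with mean $1/2$ plus an offset plus the perturbation. Unspecified offsets and leader rewards are zero. A player with no specified choice has one action.

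At step 1, the leader either takes reward $1/2$ and moves to an absorbing state, or continues. At step 2, Row chooses the next state $i\in\{0,1\}$. The leader receives $i$, and Row receives offset $\tau i$. For now, draw $\tau$ uniformly from $[-0.1,0.1]$.

Next come $m$ blocks, each consisting of a stretch step followed by a fold step. The final step has no choices.

- *Stretch.* At state 0, Row receives offset $0.18$ and the next state is 0. At state 1, Row and Column choose $i,j\in\{0,1\}$, and the next state is $i$. Row's offset is $0.3j$ if $i=0$, and $0.05+0.2j$ if $i=1$. Column's offset is $0.1$ if $i=j$, and $-0.1$ otherwise.
- *Fold.* At state 0, the next state is uniform on $\{0,1\}$. At state 1, Row chooses the next state.

**Backward induction.** Let $x$ be Row's continuation value at state 1 minus that at state 0. A fold step maps $x$ to $|x+e|/2+O(\rho)$. Here $e$ is the difference between the perturbations of Row's two actions, and the $O(\rho)$ term does not depend on $x$.

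At a stretch step with $|x|\le0.03$ and small $\rho$, Column strictly prefers to match Row, while Row strictly prefers to mismatch. The equilibrium is unique and fully mixed. Without perturbations, Row's indifference gives $\Pr(j=1)=1/2+10x$, so the new difference is $3x-0.03$. With perturbations, the map remains affine in $x$, and its coefficients change by $O(\rho)$.

Numbering the blocks backward, we obtain

$$
x_{l+1}=\lambda_l|x_l+e_l|+w_l,\qquad
\lambda_l=1.5+O(\rho),\qquad w_l=-0.03+O(\rho).
$$

The coefficients depend only on the perturbations in block $l$, and $\lambda_l$ depends only on its stretch step. Initially $x_0=\xi-\xi'$, where $\xi,\xi'$ perturb Row's two final rewards.

For small enough $\rho_0$, we have $\lambda_l\ge1.4$ and the interval $[-0.04,0.04]$ is invariant. Each fold output then lies in the range required for the stretch step. Ties at Row's individual choices have probability zero, so the subgame-perfect equilibrium is almost surely unique. At step 2, Row chooses 1 exactly when $x_m+e_m+\tau>0$, where $e_m$ is the corresponding difference of perturbations.

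**Two indistinguishable games.** Condition on all stretch perturbations, and set

$$
d=\frac\rho{4\prod_{l<m}\lambda_l}.
$$

Pair each game with the game obtained by replacing $\xi$ by $\xi+d$. After $l$ blocks, their value differences are at distance at most $(\rho/4)\,1.4^{-(m-l)}$.

The variable $e_l$ is independent of these two differences and has density at most $1/(2\rho)$. The probability that $-e_l$ lies between them for some $l<m$ is therefore at most

$$
\frac18\sum_{j\ge1}1.4^{-j}=\frac5{16}.
$$

Also, $\Pr(\xi+d>\rho)\le1/8$. With probability at least $1/2$, neither event occurs, and the two values of $x_m$ are exactly $\rho/4$ apart. The independent threshold $\tau$ then separates Row's decisions with probability at least $\rho$.

Thus, with probability at least $\rho/2$, the paired games both lie in the support of the perturbation and have opposite optimal leader actions. On such a pair, the two errors of any leader policy sum to $1/2$.

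The games differ in one Bernoulli mean, which lies in $[0.4,0.6]$ and is observed at most once per episode. For $n\le1.4^{2m}$ episodes, the KL divergence between the two runs is at most $5nd^2\le5\rho^2/16$. Their total variation distance is below $1/2$, so the algorithm's two expected errors sum to at least $1/4$.

The shift preserves measure from $\{\xi\le\rho-d\}$ onto $\{\xi\ge-\rho+d\}$. Integrating over the pairs gives

$$
2\,\mathbb E[\phi^\star-\phi_0(\widehat\pi)]\ge\frac\rho2\cdot\frac14.
$$

Some fixed $\tau$ therefore gives expected error at least $\rho/16$. This value of $\tau$ specifies the base game. ∎
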